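# Proving Submodularity of Expected Utility When Facility Capacities Are Independent Binomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Medal, Pohl and Rossetti state that the expectation of a function $h$ of independent binomial random variables is submodular in the success probabilities if and only if $h$ is submodular, both in the diminishing-returns sense. This paper proves the "if" direction from one identity, with no derivatives, induction or auxiliary lemmas. The proof allows any number of variables and unequal numbers of trials, and it does not assume monotonicity. The "only if" direction is false as stated. For $m$ variables with $n\ge1$ trials each, we show that it holds for every $h$ exactly when $n=1$, or when $m=1$ and $n\le3$. The equivalence does hold in general if the expectation is also required to be submodular for every smaller vector of trial counts.

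**Keywords:** Facility protection; Submodularity; Binomial distribution; Stochastic convexity

## 1 Introduction

This paper revisits Theorem 1 of Medal *et al.* (2016), which transfers diminishing returns from a utility function to its expectation under independent binomial capacities. The proof given here uses three observations: (1) A binomial variable counts uniform random points in an interval. (2) The distribution of the count does not depend on where the interval lies. (3) If the interval for an increment is placed first, it stays fixed while the interval for the base point grows. The complete argument is the first proof in Appendix A.

### 1.1 Background and Motivation

In the model of Medal *et al.* (2016), protecting a facility raises the probability that each unit of its capacity survives a hazard. Expected utility need not be concave in these probabilities, so their analysis of greedy allocation relies on submodularity.

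Their theorem is stated as an equivalence. However, their proof addresses only the implication from the utility to its expectation, and only that implication is used afterward. The reverse implication fails in general, so the printed statement cannot be proved. We prove the forward implication in full, and the reverse implication for every $m$ and $n$ for which it is true.

### 1.2 Related Literature

We know of three earlier routes to the forward implication.

**Differentiation.** Medal *et al.* (2016) differentiate the binomial weights twice, re-index the sums, and appeal to a second-derivative criterion. They credit Noah Stein with the convex one-variable version. The calculation is classical for Bernstein polynomials (Lorentz, 1953).

**Reduction to set functions.** One can replace each facility by copies, check that the resulting set function is submodular, and restrict its multilinear extension to a diagonal. This uses the Bernoulli case (Vondrák, 2008; Calinescu *et al.*, 2011), whose standard proof also computes second derivatives. Soma and Yoshida (2018) and Sahin *et al.* (2020) analyze other extensions of lattice functions through derivatives.

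**Sample-path convexity.** The closest work is that of Shaked and Shanthikumar (1988; 2007, Section 8.B). Their construction, as we recall it, couples four Bernoulli variables through one uniform variable. For $p\le q$ and an increment $d$, it uses the sets
$$(0,p],\qquad (0,p]\cup(q,q+d],\qquad (0,q],\qquad (0,q+d]. \tag{1}$$
Closure under independent sums gives the binomial case. Several variables are handled by the theory of directional convexity (Shaked and Shanthikumar, 1990; Meester and Shanthikumar, 1993, 1999).

The present proof streamlines this third route. Moving the piece of length $d$ to the front turns every set in (1) into an interval, and the four-variable comparison becomes one expression that is visibly monotone. Shifting an interval to obtain concavity is also an old idea. It is the usual proof that the entropy increments of a stationary sequence decrease (Cover and Thomas, 2006, Section 4.2). Kella and Sverchkov (1994) likewise derive concavity from stationary increments, for the mean of a reflected process.

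On the converse, it is known that a convex polynomial need not have a convex Bézier control polygon (see Ait-Haddou and Herzog, 2002). Proposition 1 is an instance of this phenomenon.

### 1.3 Contributions

This paper provides the following: (1) a one-identity proof of the forward implication; (2) an extension, by the same proof, to independent counting processes with stationary increments and finite expected utility; and (3) a corrected equivalence, together with the exact range of $m$ and $n$ in which the printed equivalence holds.

## 2 Problem Description and Model

There are $m\ge1$ facilities, and facility $j$ has $n_j\ge0$ units of capacity. Write $\mathbf n=(n_1,\dots,n_m)$ and $L_{\mathbf n}=\prod_j\{0,\dots,n_j\}$. Vector inequalities are coordinatewise, and $\mathbf e_j$ is the $j$th unit vector.

Each unit at facility $j$ survives with probability $p_j$, independently of all other units. For a utility $h:L_{\mathbf n}\to\mathbb R$, the expected utility is
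$$\mathcal Q_{\mathbf n}(\mathbf p)=\sum_{\mathbf k\in L_{\mathbf n}}h(\mathbf k)\prod_{j=1}^m\binom{n_j}{k_j}p_j^{k_j}(1-p_j)^{n_j-k_j},\qquad \mathbf p\in[0,1]^m. \tag{2}$$
We abbreviate $\mathcal Q_{\mathbf n}$ to $\mathcal Q$. For $\mathbf r\in L_{\mathbf n}$, the function $\mathcal Q_{\mathbf r}$ is defined in the same way from the restriction of $h$ to $L_{\mathbf r}$. Theorem 1 of Medal *et al.* (2016) concerns the case $n_1=\dots=n_m=n$.

## 3 Model Properties

We use the definition of Medal *et al.* (2016). Elsewhere this property is called DR-submodularity or directional concavity.

**Definition 1.** A function $f$ on a product of real or integer intervals is *submodular* if
$$f(\mathbf x+\mathbf d)-f(\mathbf x)\ \ge\ f(\mathbf y+\mathbf d)-f(\mathbf y) \tag{3}$$
whenever $\mathbf x\le\mathbf y$, $\mathbf d\ge\mathbf 0$, and all four points lie in the domain.

Equivalently, for each $\mathbf d\ge\mathbf0$, the gain $f(\mathbf x+\mathbf d)-f(\mathbf x)$ is non-increasing in $\mathbf x$.

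### 3.1 Single-Facility Case

The two directions of the printed theorem already behave differently for one facility with a non-decreasing utility.

**Proposition 1.** *Let $m=1$, $n_1=4$ and $h(k)=\lceil k/2\rceil$. Then $\mathcal Q$ is submodular, but $h$ is not.*

*Proof.* See Appendix A. □

### 3.2 Submodularity of General Case

**Theorem 1.** *If $h$ is submodular on $L_{\mathbf n}$, then $\mathcal Q$ is submodular on $[0,1]^m$.*

*Proof.* See Appendix A. □

The protection model uses this result in the following form.

**Corollary 1.** *Let $h$ be non-decreasing and submodular, and let the random hazard $\psi$ take finitely many values. Suppose that each $f_j(\cdot\,;\psi):[0,b]\to[0,1]$ is non-decreasing and concave. Then*
$$V(\mathbf y)=\mathbb E_\psi\,\mathcal Q\big(f_1(y_1;\psi),\dots,f_m(y_m;\psi)\big)$$
*is non-decreasing and submodular on $[0,b]^m$.*

*Proof.* See Appendix A. □

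The proof of Theorem 1 never uses the formula for the binomial weights, so it also applies to other capacity distributions.

**Corollary 2.** *Let $X_1,\dots,X_m$ be independent, non-decreasing, integer-valued processes on $[0,\infty)$ with $X_j(0)=0$. Suppose that $X_j(s+t)-X_j(s)$ has the distribution of $X_j(t)$ for all $s,t\ge0$. If $h$ is submodular on $\mathbb Z_+^m$, then*
$$\mathbf p\mapsto\mathbb E\,h\big(X_1(p_1),\dots,X_m(p_m)\big)$$
*is submodular on $\mathbb R_+^m$, provided these expectations are finite.*

*Proof.* See Appendix A. □

**Remark 1.** Corollary 2 covers Poisson capacities. It also covers the randomized-rounding extension of Soma and Yoshida (2018). There $X_j(t)=\lfloor t+U_j\rfloor$, with independent $U_j$ uniform on $[0,1)$, so $X_j(t)$ counts the points of the randomly shifted lattice $\mathbb Z-U_j$ in $(0,t]$.

### 3.3 The Converse

**Theorem 2.**

*(a) A function $h:L_{\mathbf n}\to\mathbb R$ is submodular if and only if $\mathcal Q_{\mathbf r}$ is submodular for every $\mathbf r\in L_{\mathbf n}$.*

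*(b) Let $n_1=\dots=n_m=n\ge1$. If $n=1$, or if $m=1$ and $n\le3$, then submodularity of $\mathcal Q$ implies that of $h$. For every other pair $(m,n)$, this implication fails for some non-decreasing $h$.*

*Proof.* See Appendix A. □

## 4 Conclusions and Future Work

Expectation under independent binomial capacities preserves diminishing returns, and one identity is enough to show it. The converse requires either the additional hypotheses of Theorem 2(a) or the restrictions of Theorem 2(b).

### 4.1 Discussion

Compared with the first two routes in Section 1.2, the proof of Theorem 1 dispenses with derivative formulas, the passage from second derivatives to (3), and the Bernoulli case as a prior result.

The gain over the sample-path route is smaller. For binomials, our random vectors have the same joint distribution as those obtained from (1), and we do not claim that coupling as new. The rearrangement does remove the separate steps from one trial to many and from one facility to many.

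It also uses strictly less about the random points. Arrangement (1) requires a union of two intervals to behave like one interval of the same total length, whereas our proof only translates an interval. For the shifted lattice of Remark 1, the set $(0,\tfrac12]\cup(1,\tfrac32]$ contains zero or two points, while $(0,1]$ always contains one. Thus arrangement (1) fails for that process, while the present proof applies unchanged.

### 4.2 Future Work

Corollary 2 gives a sufficient condition for a family of capacity distributions to preserve submodularity. It would be useful to know how far this condition is from being necessary.

## References

Ait-Haddou, R. and Herzog, W. (2002) Convex subdivision of a Bézier curve. *Computer Aided Geometric Design*, **19**(8), 663–671.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2011) Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, **40**(6), 1740–1766.

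Cover, T. M. and Thomas, J. A. (2006) *Elements of Information Theory*, 2nd edition, Wiley.

Kella, O. and Sverchkov, M. (1994) On concavity of the mean function and stochastic ordering for reflected processes with stationary increments. *Journal of Applied Probability*, **31**, 1140–1142.

Lorentz, G. G. (1953) *Bernstein Polynomials*, University of Toronto Press.

Medal, H. R., Pohl, E. A., and Rossetti, M. D. (2016) Allocating protection resources to facilities when the effect of protection is uncertain. *IIE Transactions*, **48**.

Meester, L. E. and Shanthikumar, J. G. (1993) Regularity of stochastic processes: a theory based on directional convexity. *Probability in the Engineering and Informational Sciences*, **7**, 343–360.

Meester, L. E. and Shanthikumar, J. G. (1999) Stochastic convexity on general space. *Mathematics of Operations Research*, **24**(2), 472–494.

Sahin, A., Bian, Y., Buhmann, J. M., and Krause, A. (2020) From sets to multisets: provable variational inference for probabilistic integer submodular models. *Proceedings of ICML*; arXiv:2006.01293.

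Shaked, M. and Shanthikumar, J. G. (1988) Stochastic convexity and its applications. *Advances in Applied Probability*, **20**, 427–446.

Shaked, M. and Shanthikumar, J. G. (1990) Parametric stochastic convexity and concavity of stochastic processes. *Annals of the Institute of Statistical Mathematics*, **42**, 509–531.

Shaked, M. and Shanthikumar, J. G. (2007) *Stochastic Orders*, Springer.

Soma, T. and Yoshida, Y. (2018) Maximizing monotone submodular functions over the integer lattice. *Mathematical Programming*, **172**, 539–563; arXiv:1503.01218.

Vondrák, J. (2008) Optimal approximation for the submodular welfare problem in the value oracle model. *Proceedings of STOC '08*, 67–74.

## A Proofs

*Proof.* **Theorem 1.** Fix $\mathbf d\in[0,1]^m$ and let $\mathbf 0\le\mathbf p\le\mathbf 1-\mathbf d$. For each facility $j$, draw $n_j$ uniform points in $(0,1]$, with all draws independent. Let $A_j$ count those in $(0,d_j]$, and let $B_j(\mathbf p)$ count those in $(d_j,d_j+p_j]$. The count in an interval is binomial with success probability equal to its length, so
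$$\mathcal Q(\mathbf p+\mathbf d)-\mathcal Q(\mathbf p)=\mathbb E\big[h(\mathbf B(\mathbf p)+\mathbf A)-h(\mathbf B(\mathbf p))\big]. \tag{4}$$
For every outcome, $\mathbf A\ge\mathbf 0$ does not depend on $\mathbf p$, and $\mathbf B(\mathbf p)$ is non-decreasing in $\mathbf p$. By submodularity of $h$, the bracket is non-increasing in $\mathbf p$. Hence so is its expectation. □

The proof of Theorem 1 uses nothing that follows.

*Proof.* **Proposition 1.** We have $h(2)-h(1)=0<1=h(3)-h(2)$, so $h$ is not submodular. On the other hand, $h(k)=k/2+(1-(-1)^k)/4$, so the binomial theorem gives
$$\mathcal Q(p)=2p+\frac{1-(1-2p)^4}{4}.$$
This is a concave function of one variable, and it therefore satisfies (3). □

*Proof.* **Corollary 1.** Taking $\mathbf d=\mathbf0$ in the construction above gives $\mathcal Q(\mathbf p)=\mathbb E\,h(\mathbf B(\mathbf p))$. Thus $\mathcal Q$ is non-decreasing, and so is $V$.

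Fix $\psi$ and write $\mathbf f(\mathbf y)=(f_j(y_j;\psi))_j$. For $\mathbf x,\mathbf y,\mathbf d$ as in (3), put
$$\mathbf u=\mathbf f(\mathbf x+\mathbf d)-\mathbf f(\mathbf x),\qquad \mathbf v=\mathbf f(\mathbf y+\mathbf d)-\mathbf f(\mathbf y).$$
Concavity and monotonicity of the $f_j$ give $\mathbf u\ge\mathbf v\ge\mathbf0$ and $\mathbf f(\mathbf x)\le\mathbf f(\mathbf y)$. By monotonicity of $\mathcal Q$ and then Theorem 1,
$$\begin{aligned}
\mathcal Q(\mathbf f(\mathbf x)+\mathbf u)-\mathcal Q(\mathbf f(\mathbf x))
&\ge\mathcal Q(\mathbf f(\mathbf x)+\mathbf v)-\mathcal Q(\mathbf f(\mathbf x))\\
&\ge\mathcal Q(\mathbf f(\mathbf y)+\mathbf v)-\mathcal Q(\mathbf f(\mathbf y)).
\end{aligned}$$
Averaging over $\psi$ gives (3) for $V$. □

*Proof.* **Corollary 2.** Fix $\mathbf d\ge\mathbf 0$, and set $A_j=X_j(d_j)$ and $B_j(\mathbf p)=X_j(d_j+p_j)-X_j(d_j)$. By independence and the assumption on increments, $\mathbf B(\mathbf p)$ has the distribution of $(X_j(p_j))_j$. Also, $\mathbf B(\mathbf p)+\mathbf A=(X_j(p_j+d_j))_j$. Thus (4) holds for the expectation in the statement, and its bracket is again non-increasing in $\mathbf p$. □

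*Proof.* **Theorem 2.** Write $\Delta_jh(\mathbf k)=h(\mathbf k+\mathbf e_j)-h(\mathbf k)$. We first record three standard facts.

First, $h$ is submodular if and only if $\Delta_i\Delta_jh(\mathbf k)\le0$ whenever $\mathbf k$ and $\mathbf k+\mathbf e_i+\mathbf e_j$ lie in $L_{\mathbf n}$, including when $i=j$. These inequalities are instances of (3). Conversely, they make each $\Delta_jh$ non-increasing, and adding $\mathbf d$ one unit at a time gives (3).

Second, a polynomial $F$ is submodular on $[0,1]^m$ if and only if all its second partial derivatives are non-positive there. Necessity follows by taking limits in (3) at interior points and using continuity. Sufficiency holds because the right side of (3) minus the left side equals
$$\int_0^1\!\!\int_0^1(\mathbf y-\mathbf x)^{\top}\,\nabla^2F\big(\mathbf x+s(\mathbf y-\mathbf x)+t\mathbf d\big)\,\mathbf d\;ds\,dt.$$

Third, the binomial theorem gives $\mathcal Q_{\mathbf r}(\mathbf p)=\big[\prod_j(I+p_j\Delta_j)^{r_j}h\big](\mathbf 0)$, where $I$ is the identity operator. Differentiating twice yields
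$$\partial_i\partial_j\mathcal Q_{\mathbf r}(\mathbf p)=r_i(r_j-\delta_{ij})\,\mathbb E\big[\Delta_i\Delta_jh(\mathbf Z)\big]. \tag{5}$$
Here $\delta_{ij}$ is the Kronecker delta, and $\mathbf Z$ has independent binomial coordinates with trial counts $\mathbf r-\mathbf e_i-\mathbf e_j$ and success probabilities $\mathbf p$. The derivative is zero if one of these counts is negative.

*Part (a).* If $h$ is submodular, Theorem 1 applies to each of its restrictions. Conversely, take $\mathbf r=\mathbf k+\mathbf e_i+\mathbf e_j$ and $\mathbf p=\mathbf1$ in (5). Then $\mathbf Z=\mathbf k$ and the coefficient is positive, so $\Delta_i\Delta_jh(\mathbf k)\le0$.

*Part (b), valid cases.* If $n=1$, then $h$ is the restriction of $\mathcal Q$ to $\{0,1\}^m$. If $m=1$ and $n\in\{2,3\}$, the only second differences of $h$ are at $k=0$ and $k=n-2$. They are non-positive by (5) at $p=0$ and $p=1$.

*Part (b), remaining cases.* If $Z$ is binomial with $N\ge2$ trials, then
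$$\mathbb P(Z=1)=Np(1-p)^{N-1}\le\Big(1+\frac1{N-1}\Big)^{-(N-1)}\le\frac12. \tag{6}$$
The first inequality holds because the maximum is at $p=1/N$, and the second is Bernoulli's inequality.

For $m=1$ and $n\ge4$, define $h$ by $h(0)=h(1)=0$ and $\Delta^2h(k)=2\cdot\mathbb 1\{k=1\}-1$. Equations (5) and (6), with $N=n-2$, give $\mathcal Q''\le0$. However, $\Delta^2h(1)=1$.

For $m\ge2$ and $n\ge2$, let $g(\mathbf k)=\mathbb 1\{k_1=0,\ k_2=1\}$ and
$$h(\mathbf k)=2g(\mathbf k)-\binom{k_1}{2}-2k_1k_2-k_2^2.$$
Since $\Delta_1\Delta_2g\le1$ and $\Delta_2^2g\le1$, both $\Delta_1\Delta_2h$ and $\Delta_2^2h$ are non-positive. Differences involving any further coordinate vanish. The remaining second difference is $\Delta_1^2h=2g-1$. By (6) with $N=n$, its expectation in (5) is at most $2\,\mathbb P(Z_2=1)-1\le0$. Thus $\mathcal Q$ is submodular, although $\Delta_1^2h(\mathbf e_2)=1$.

In both examples, adding a sufficiently large multiple of $\sum_jk_j$ makes $h$ non-decreasing without changing any second difference. □
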